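# Guarding a Moving Curve with Any Number of Attached Defenders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a target-guarding differential game in which $N$ identical defenders are attached to a moving curve, and one attacker tries to reach the curve as far as possible from all of them. For every simple rectifiable planar curve in known rigid motion, every $N$, and every attacker speed, we prove that the Value exists and equals a supremum over finite families of attacker paths. We then evaluate this formula for a line segment translating at constant velocity, assuming only that the attacker is faster than the target. There is a sharp threshold for the attacker's speed. Up to the threshold, the Value is explicit for every $N$. Above it, the attacker achieves a positive miss-distance against every team. The Value is then explicit for one defender, and for $N$ defenders facing a distant attacker it is given exactly by a scalar recursion. In the remaining states it can be approximated in polynomial time.

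## I. INTRODUCTION

Target guarding is a class of differential games, going back to Isaacs [1], in which an attacker tries to reach a region before it is intercepted. This paper concerns the variant in which the target moves and carries its defenders with it.

Games whose defenders are confined to the boundary of the target are known as perimeter-defense games. Shishika and Kumar [2] found the barrier for one or two defenders on a stationary convex perimeter, against an attacker that is no faster than they are. Von Moll et al. [3] studied the circle with differential game methods. In a related escape problem on stationary domains, Abel et al. [4] proved that there is a unique winner, found the critical speed ratio of one pursuer for several shapes, and gave approximation algorithms.

Less is known when a team faces a faster opponent. Kumkov, Patsko and Le Ménec [5] gave quasi-optimal strategies for two weak pursuers with a fixed terminal time. Otte and Groß [6] considered many slow defenders on a cylinder, when the attacker starts at the perimeter and the defenders are optimally placed.

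Das and Shishika [7] considered a segment that translates along itself, and Das, Dorothy, Bell and Shishika [8] allowed any direction of translation. The main theorem of the latter paper [8, Theorem 2] gives the equilibrium miss-distance for one defender. It assumes that the attacker is faster than the target, and that the defender can outrun the attacker in the direction of the segment. Other shapes and multiple defenders are left there for future work.

The main contributions of this paper are:

1. the Value and strategies for any simple rectifiable curve in known rigid motion and any number of identical defenders, with neither speed assumption (Theorem 1);
2. the exact miss-distance that $N$ defenders concede to a distant attacker on the translating line, and the one-defender Value at every state, when the attacker is faster than the target (Theorems 2–4);
3. under the same assumption, the sharp speed condition for interception, and the rate at which the miss-distance decreases with $N$ when that condition fails (Theorem 5).

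Our defender strategy combines McShane's extension formula [9] with the propagation of lower bounds used for constraints on ordered domains [10]. The multipliers of Sec. IV resemble the force balance in weighted Steiner networks [11].

## II. PROBLEM FORMULATION

The target is a simple planar curve of length $L$, either open (an arc) or closed. It undergoes a continuous rigid motion known to all players. Its points have arclength coordinates, taken in $[0,L]$ if it is open and in $\mathbb R$ modulo $L$ if it is closed. We write $\operatorname{dist}$ for distance along the target.

The attacker starts off the target, and the dynamics are
$$\dot{\mathbf x}_A=v_A[\cos\phi_A,\ \sin\phi_A]^\top,\qquad \dot s_i=\omega_i\in[-1,1],\quad i=1,\dots,N,$$
where $s_i$ is the coordinate of defender $i$ and the controls are measurable. The game ends at the first time $t_f$ when the attacker touches the target. If it does so at coordinate $p$, the payoff is the miss-distance
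$$J=\min_i\operatorname{dist}(p,s_i(t_f)).$$
If it never does, $J=0$. The attacker maximizes $J$ and the defenders minimize it.

A *history* $\xi$ is an attacker trajectory on a finite interval $[0,|\xi|]$ that does not touch the target before time $|\xi|$. A *play* is a history that ends on the target, and $\xi_0$ is the history of duration zero. Let $\theta(\xi,\xi')$ be the last time up to which two histories are both defined and coincide, and put
$$d(\xi,\xi')=|\xi|+|\xi'|-2\theta(\xi,\xi').$$
This is the path metric on the tree of histories.

A defender strategy assigns positions to each history, respecting the initial positions and the speed limit. An attacker strategy is piecewise open-loop: finitely many times, the attacker observes the defenders' past motion and chooses its next control and observation time. Every pair of strategies has a unique outcome. The game has *Value* $V$ if $\sup\inf J=\inf\sup J=V$.

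We relabel defenders whenever they cross, which preserves the speed limit. Their coordinates then form a nondecreasing sequence, which we extend to all integer indices:

- on an open target, $s_i=-\infty$ for $i\le0$ and $s_i=+\infty$ for $i>N$;
- on a closed target, $s_{i+N}=s_i+L$.

Without a time argument, $s_i$ denotes the initial value.

The *translating line* of [8] is the segment $[0,L]\times\{0\}$ moving with constant velocity $w=v_T[\cos\phi_T,\sin\phi_T]^\top$. By reflection, take $w_y\ge0$. For this target, and only for it, we assume

**(A1)** $v_A>v_T$.

We do not make assumption (A2) of [8], which is $v_A<1-|w_x|$.

In the target frame the attacker has position $\hat{\mathbf x}_A=[\hat x_A,\hat y_A]^\top$. Its average velocity over any interval lies in the disc $K$ with center $-w$ and radius $v_A$. By (A1) it can move in every direction, and a displacement $z$ takes minimum time
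$$\tau(z)=\frac{w\cdot z+\sqrt{(w\cdot z)^2+(v_A^2-v_T^2)\|z\|^2}}{v_A^2-v_T^2}.\tag{1}$$

Two speeds govern the solution. The attacker's greatest speed along the line is
$$u=a+|w_x|,\qquad a:=\sqrt{v_A^2-w_y^2}.$$
The second speed is $\rho:=\max\{x:(x,0)\in\operatorname{conv}(K\cup-K)\}\ge u$. This convex hull consists of the points within distance $v_A$ of the segment $[-w,w]$, so
$$\rho=\begin{cases}v_A/|\sin\phi_T|,&\text{if }v_A|\cos\phi_T|<v_T|\sin\phi_T|,\\ u,&\text{otherwise.}\end{cases}$$
A supporting line of the hull at $(\rho,0)$ provides a number $\eta$ such that
$$|v_x+\eta v_y|\le\rho\quad\text{for all }v\in K.\tag{2}$$

## III. GAME OF DEGREE FOR A GENERAL TARGET

A *fan* $F$ is a finite sequence of plays $\xi_1,\dots,\xi_r$, together with real coordinates $p_1,\dots,p_r$ of their contact points. Its *gains* are
$$g_j=p_{j+1}-p_j-d(\xi_j,\xi_{j+1}),\qquad 1\le j<r.$$
Put $\alpha=p_1-|\xi_1|$ and $\beta=p_r+|\xi_r|$. The *score* of $F$ at an index $i\in\mathbb Z$ is
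$$\Gamma(F,i)=\min\Big\{\alpha-s_i,\ \frac{g_1}{2},\dots,\frac{g_{r-1}}2,\ s_{i+r}-\beta\Big\}.\tag{3}$$
A fan makes $r$ threats, while only $r-1$ indices lie strictly between $i$ and $i+r$. We show that this shortage is the only obstruction to a successful defense.

### A. Attacker Strategy

**Lemma 1.** *If $\Gamma(F,i)=c>0$, the attacker can guarantee $J\ge c$ with at most $r-1$ observations.*

*Proof.* The attacker maintains a block of plays $\xi_k,\dots,\xi_l$ that coincide with its trajectory up to the current time $t$ and satisfy
$$s_{i+k-1}(t)\le p_k-(|\xi_k|-t)-c,\qquad s_{i+l}(t)\ge p_l+(|\xi_l|-t)+c.\tag{4}$$
At $t=0$ the whole fan is such a block. The speed limit preserves (4) as time advances.

If $k<l$, choose $j\in\{k,\dots,l-1\}$ minimizing $\theta(\xi_j,\xi_{j+1})$. The attacker follows the common trajectory until that time $t$, and then observes the defenders. If
$$s_{i+j}(t)\ge p_j+(|\xi_j|-t)+c,$$
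it keeps $\xi_k,\dots,\xi_j$. Otherwise $g_j\ge2c$ gives
$$s_{i+j}(t)<p_{j+1}-(|\xi_{j+1}|-t)-c,$$
and it keeps $\xi_{j+1},\dots,\xi_l$. In both cases (4) holds for the smaller block.

When $k=l$, the attacker completes the remaining play. By (4), no defender is then at distance less than $c$ from $p_k$. ∎

### B. Defender Strategy

Let $c=\max\{0,\sup_{F,i}\Gamma(F,i)\}$. Lemma 1 shows that $c\le L$. Call a fan with $r$ plays an *$i$-chain* if all its gains exceed $2c$ and $s_{i+r}-\beta>c$. For each history $\xi$, define
$$\sigma_i(\xi)=\max\Big\{s_i-|\xi|,\ \sup_{i\text{-chains}}\big(p_1-c-d(\xi,\xi_1)\big)\Big\},\tag{5}$$
with $\sup\emptyset=-\infty$. We can now state the main theorem.

**Theorem 1 (General Target).** *For every target of Sec. II, every $N\ge1$, every $v_A>0$ and every initial state, the Value exists and equals*
$$V=\max\Big\{0,\ \sup_{F,i}\Gamma(F,i)\Big\}.\tag{6}$$
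*It is optimal for defender $i$ to occupy $\sigma_i(\xi)$, clipped to $[0,L]$ if the target is open. If $V>0$, Lemma 1 provides $\varepsilon$-optimal attacker strategies for every $\varepsilon>0$. On an open target it suffices to take $0\le i<i+r\le N+1$.*

*Proof.* By Lemma 1, formula (6) follows once we show that (5) is admissible and guarantees $J\le c$.

An $i$-chain has score at most $c$ at index $i$, while every term of (3) except the first exceeds $c$. Hence $\alpha-s_i\le c$, and so $\sigma_i(\xi_0)=s_i$. If $s_i$ is finite, then $\sigma_i$ is a supremum of 1-Lipschitz functions for $d$ and is finite at $\xi_0$. It is therefore finite and 1-Lipschitz, and clipping preserves this. If $s_i$ is infinite, then $\sigma_i\equiv s_i$. On a closed target, shifting all coordinates of a fan by $L$ shows that $\sigma_{i+N}=\sigma_i+L$. The strategy is thus admissible.

Let $\xi$ be a play with contact coordinate $p$. Since $\sigma_i(\xi)\to\pm\infty$ as $i\to\pm\infty$, some $i$ satisfies
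$$\sigma_i(\xi)\le p+c<\sigma_{i+1}(\xi).$$
By (5), one of two cases occurs.

- We have $s_{i+1}-|\xi|>p+c$. Then $(\xi,p)$ alone is an $i$-chain.
- Some $(i+1)$-chain has $p_1-c-d(\xi,\xi_1)>p+c$. Placing $(\xi,p)$ in front of it adds a gain greater than $2c$ and produces an $i$-chain.

In either case an $i$-chain begins with $(\xi,p)$, so $\sigma_i(\xi)\ge p-c$. Thus $\sigma_i(\xi)$ is finite, belongs to an actual defender, and is within $c$ of $p$. Clipping does not increase this distance.

Finally, let the target be open and let $\Gamma(F,i)>0$. If $i<0$, delete the first play and increase $i$ by one. If $i+r>N+1$, delete the last play. Neither operation lowers the score. ∎

The supremum of the scores of fans with one play is the open-loop margin
$$V_0=\sup_{(\xi,p)}\Big(\min_i\operatorname{dist}(p,s_i)-|\xi|\Big).$$
For the translating line, the quickest route to a contact point is straight. If $\hat y_A=0$, it is approximated by slightly bent routes that avoid earlier contact. Hence
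$$V_0=\max_{p\in[0,L]}\Big(\min_{1\le i\le N}|p-s_i|-\tau\big([p,0]^\top-\hat{\mathbf x}_A\big)\Big).\tag{7}$$

## IV. ATTACKER-WIN SCENARIO

This section treats the translating line when $\rho>1$. We will see that the attacker then wins from every state, and we determine the miss-distance that it can always enforce.

### A. Infinite Length Target

We first ask how much of an infinite line is needed for $n+1$ threats with unit gains.

A *flight tree* is an ordered rooted binary tree whose vertices are points of the target frame. Its leaves are $(p_1,0),\dots,(p_{n+1},0)$. Each edge $e$, directed away from the root, has a duration $t_e\ge0$ and a displacement in $t_eK$, with horizontal component $x_e$. The gain $g_j$ is $p_{j+1}-p_j$ minus the total duration of the path between leaves $j$ and $j+1$. The *span* is $p_{n+1}-p_1$.

#### 1) Adjoint Variables

Let $\Lambda\ge u|q|$, and put $B=\Lambda+w_xq\ge a|q|$. The Hamiltonian inequality
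$$\max_{v\in K}(qv_x-\zeta v_y)=v_A\sqrt{q^2+\zeta^2}-w_xq+w_y\zeta\le\Lambda\tag{8}$$
holds exactly for $\zeta\in[Z^-,Z]$, where
$$Z=\frac{-w_yB+v_A\sqrt{B^2-a^2q^2}}{a^2},\qquad Z^-=\frac{-w_yB-v_A\sqrt{B^2-a^2q^2}}{a^2}.\tag{9}$$
For $|q|=\Lambda=1$, these are, up to sign, the adjoint values found in [8].

The function $Z(q,\Lambda)$ is continuous, concave and positively homogeneous. Where $\Lambda>u|q|$, it is smooth and $\partial Z/\partial\Lambda>0$. Also $Z^-\le0$. For $q\ge0$ we have
$$Z(q,\Lambda)+Z(-q,\Lambda)\ge0\iff\rho q\le\Lambda.\tag{10}$$
Indeed, since $Z^-\le0$, the left side says that some $\zeta$ satisfies (8) for $q$ while $-\zeta$ satisfies it for $-q$. This means $|qv_x-\zeta v_y|\le\Lambda$ on $K$, which implies $\rho q\le\Lambda$. For the converse, take $\zeta=-q\eta$ and use (2).

Set $\bar\mu=u/(u-1)$ if $u>1$, and $\bar\mu=\infty$ otherwise. A *label* is a real number in $[1,\bar\mu]$ or the symbol $\star$. For two labels define
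$$Z[\mu,\nu]=Z(q,\Lambda),\qquad q=\mu-\nu,\quad\Lambda=\mu+\nu,$$
where $\star$ is read as $1$ in $q$ and as $0$ in $\Lambda$. Thus $Z[\star,\star]=0$. For any other pair with largest numerical member $m$,
$$u|q|\le u(m-1)\le m\le\Lambda,$$
and $u|q|<\Lambda$ if $m<\bar\mu$. So $Z[\mu,\nu]$ is always defined.

Write $\mu\vee\nu$ for the maximum, reading $\star$ as $1$, and put
$$E(\mu,m,\nu)=Z[\mu,m]+Z[m,\nu]-Z[\mu,\nu],$$
$$M(\mu,\nu)=\max\{m\in[\mu\vee\nu,\bar\mu]:E(\mu,m,\nu)\ge0\}.\tag{11}$$
The function $E$ is concave in $m$, and
$$E(\mu,\mu\vee\nu,\nu)=\frac{2(\mu\vee\nu)}{v_A+w_y}>0.\tag{12}$$
If $\bar\mu=\infty$, then $E/m\to Z(-1,1)+Z(1,1)$ as $m\to\infty$, and this limit is negative by (10). The maximum in (11) therefore exists. Moreover:

- if $\mu\vee\nu<\bar\mu$, then $M>\mu\vee\nu$;
- if $M<\bar\mu$, then $E=0$ and $\partial E/\partial m<0$ at $m=M$.

Now start from the list $(\star,\star)$. At each step, choose an adjacent pair with the smallest $M$, and insert that number between its two members. Let $\mu_1,\mu_2,\dots$ be the inserted numbers, and put
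$$S_n=\mu_1+\dots+\mu_n.\tag{13}$$
By (10), $\mu_1=\rho/(\rho-1)$.

#### 2) Solution Characteristics

Call the internal vertices of a tree *forks*, and number them so that fork $j$ separates leaves $j$ and $j+1$. A vertex whose subtree has leaves $k+1,\dots,l$ has *flanks* $(k,l)$. Each flank is $0$, $n+1$, or an ancestor of the vertex. The children of a fork $j$ with flanks $(k,l)$ have flanks $(k,j)$ and $(j,l)$.

Set $m_0=m_{n+1}=\star$, and label the forks from the root down by $m_j=M(m_k,m_l)$. Write $E_j=E(m_k,m_j,m_l)$, which is nonnegative. For the edge $e$ entering a vertex with flanks $(k,l)$, let $q_e,\Lambda_e,Z_e,Z_e^-$ be the quantities associated with $(m_k,m_l)$.

A fork's label depends only on its position in the infinite binary tree, and it is at least its parent's label. The insertion procedure therefore selects the smallest labels in nondecreasing order. In particular, $S_n$ is the least label sum of a tree with $n$ forks.

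An edge with flanks $(k,l)$ adds $x_e$ to $p_{k+1},\dots,p_l$. Its duration is subtracted from $g_k$ and $g_l$, when these exist, and from no other gain. Summing over edges gives
$$\sum_{j=1}^n m_jg_j-(p_{n+1}-p_1)=\sum_e(q_ex_e-\Lambda_et_e).\tag{14}$$
This identity holds for arbitrary real values of $m_1,\dots,m_n$.

**Theorem 2 (Infinite-Length Target).** *Assume (A1) and $\rho>1$. The least span of a flight tree with $n+1$ leaves and all gains at least $1$ is $S_n$. It is attained by a tree in the half-plane $y\ge0$ whose edges are flown at full speed.*

*Proof. Step 1: lower bound.* Label any such tree. Put $f_e(y)=Z_ey$ for $y\ge0$, and $f_e(y)=Z_e^-y$ for $y<0$. If $e$ runs from height $y$ to height $y'$, then $f_e(y')-f_e(y)=\zeta(y'-y)$ for some $\zeta\in[Z_e^-,Z_e]$. By (8),
$$q_ex_e-\Lambda_et_e\le f_e(y')-f_e(y).$$
Sum over the edges and collect the right side by vertices. Leaves contribute zero. A fork $j$ at height $y\ge0$ contributes $-E_jy\le0$. At height $y<0$ it contributes $-E_j^-y$, where $E_j^-$ is defined like $E_j$ with $Z^-$ in place of $Z$. By (9),
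$$E_j+E_j^-=-4w_ym_j/a^2\le0,$$
so $E_j^-\le0$ and this contribution is also nonpositive. Now (14) gives $p_{n+1}-p_1\ge\sum_jm_jg_j\ge S_n$.

*Step 2: choice of heights.* Suppose first that $\mu_n<\bar\mu$. Take the tree formed by the first $n$ insertions. Its label sum is $S_n$, and all $E_j$ vanish at its labels $m$.

Regard the $E_j$ as functions of independent variables $m_1,\dots,m_n$. Give the leaves height zero, and define the fork heights $y_j$ by
$$1+\sum_{k=1}^ny_k\frac{\partial E_k}{\partial m_j}(m)=0,\qquad j=1,\dots,n.\tag{15}$$
The function $E_k$ involves $m_j$ only if $k$ is $j$ or a descendant of $j$, and $\partial E_j/\partial m_j<0$. Hence (15) determines the heights from the leaves upward.

*Step 3: no edge ascends.* We argue by induction from the leaves. If both children of fork $j$ are leaves, then $y_j>0$ by (15). Otherwise let $k$ be a highest child of $j$ among those that are forks. By induction, all descendants of $j$ have nonnegative height, so it suffices to show that $y_j\ge y_k$.

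Let $P$ be the set of forks in the subtree rooted at $j$. Fix the labels outside $P$, and consider
$$\Psi=y_kE_j+\sum_{i\in P\setminus\{j\}}y_iE_i.$$
For each edge $e$ of this subtree, the coefficient of $Z_e$ in $\Psi$ is the drop in height along $e$ when $y_j$ is replaced by $y_k$. These drops are nonnegative, and the only other term of $\Psi$ is constant. So $\Psi$ is concave.

Rotate the tree at the edge $jk$, so that $k$ becomes the parent of $j$ and the order of the leaves is kept. The rotation changes neither the function $E_j+E_k$ nor any other function $E_i$. Let $m'$ be the labels of the rotated tree, which agree with $m$ outside $P$. Then $\Psi(m')\ge0=\Psi(m)$. Concavity and (15) give
$$0\le\nabla\Psi(m)\cdot(m'-m)=-\sum_{i\in P}(m_i'-m_i)+(y_j-y_k)\Big(-\frac{\partial E_j}{\partial m_j}\Big)(m_j'-m_j).$$
The sum over $P$ is nonnegative because the original tree has the least label sum. In the rotated tree, $k$ has the former flanks of $j$, so $m_j'>m_k'=m_j$. It follows that $y_j\ge y_k$.

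*Step 4: choice of velocities.* Let $\ell_e\ge0$ be the drop along $e$. Let $v\in\partial K$ maximize $q_ev_x-Z_ev_y$. It is unique, because $q_e=0$ implies $Z_e>0$. Equality holds in (8) at $\zeta=Z$, and differentiating it gives
$$v_x\,\mathrm dq-v_y\,\mathrm dZ=\mathrm d\Lambda.$$
Since $\partial Z/\partial\Lambda>0$, we have $v_y<0$. Fly $e$ with velocity $v$ for time $t_e=\ell_e/|v_y|$. Then
$$q_ex_e-\Lambda_et_e=-\ell_eZ_e,\qquad x_e\,\mathrm dq_e-t_e\,\mathrm d\Lambda_e=-\ell_e\,\mathrm dZ_e.$$
Also $\sum_e\ell_eZ_e=\sum_ky_kE_k$ as functions of the labels. Differentiate (14) in $m_j$, keeping the flight tree fixed. By (15), this gives $g_j=1$. Evaluating (14) at $m$, where every $E_k$ vanishes, then shows that the span is $S_n$.

*Step 5: labels equal to $\bar\mu$.* Suppose only the first $n'<n$ inserted labels are smaller than $\bar\mu$. Then $u>1$. Construct the tree for $n'$, which is a single leaf if $n'=0$. From its outermost leaf in the direction of speed $u$, continue along the axis at that speed. Place $n-n'$ further leaves at spacing $\bar\mu$, using edges of zero duration where needed. Each new gain is $\bar\mu(1-1/u)=1$, and the span is $S_{n'}+(n-n')\bar\mu=S_n$. ∎

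The run along the axis in Step 5 is the maneuver studied in [6].

### B. Finite Length Target

We return to the segment and define
$$W_N=\frac{L}{2(\mu_1+\dots+\mu_N)}.\tag{16}$$

**Theorem 3 (Finite-Length Target).** *For the translating line with (A1) and $\rho>1$, the following hold, with $V_0$ given by (7).*

*(a) At every state, $V\ge\max\{V_0,W_N\}>0$.*

*(b) If the attacker needs time at least $L$ to reach the target, then $V=W_N$, wherever the defenders start.*

*(c) If $N=1$, then at every state*
$$V=\max\Big\{V_0,\ \frac L2\Big(1-\frac1\rho\Big)\Big\}.$$

*(d) For fixed $v_A$ and $w$, the Value at any state can be computed within $\varepsilon$ by a number of arithmetic operations, comparisons and square roots that is polynomial in $N$ and $L/\varepsilon$.*

*Proof.* Split a fan at an index with the smallest $\theta(\xi_j,\xi_{j+1})$, and repeat in both blocks. The positions at the splitting times are the forks of a flight tree with the same gains. By Theorem 2 and scaling, the smallest gain of a fan with $N+1$ plays is at most $L/S_N$.

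Conversely, scale the optimal tree so that its leaves span $[0,L]$, and raise it by $\delta>0$. By (A1), the attacker can reach its root along a polygonal route that avoids the target. Add a vertical descent at each leaf. This gives a fan whose gains are at least $L/S_N-O(\delta)$.

Since $s_0=-\infty$ and $s_{N+1}=+\infty$, the supremum of $\Gamma(F,0)$ over fans with $N+1$ plays is therefore $W_N$. Theorem 1 now gives (a). It also gives (c), because only $r=1$ and $r=2$ are needed when $N=1$. For (b), a fan with $r\le N$ and positive score has $s_i$ or $s_{i+r}$ in $[0,L]$. Its score is then at most $L-|\xi_1|$ or $L-|\xi_r|$, and both are nonpositive. So no such fan exists.

For (d), let $T(x,z)$ be the infimal travel time from $x$ to $z$ without earlier contact. By (1), $\tau$ is a linear function plus an inner-product norm. Hence $T$ is the $\tau$-length of the straight route or, if that route crosses the target, of the shorter detour through an endpoint.

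Consider trees with at most $N+1$ leaves on the target, forks off the target, and edge durations $T$, including an initial edge from $\hat{\mathbf x}_A$. Score them by (3), using these durations. Fans attain the score of any such tree up to an arbitrarily small loss. Conversely, a fan of positive score scores no more than the tree with the same vertices. Its forks lie within distance $2v_AL$ of the target, because $d(\xi_j,\xi_{j+1})<L$.

Choose $\delta$ with $L/\delta$ an integer. Move each leaf to a nearest multiple of $\delta$. Move each fork to a nearest point of $\delta\mathbb Z\times\delta(\mathbb Z+\frac12)$, which does not take it across the axis. Round all durations except the initial one up to multiples of $\delta$. Each duration changes by $O(\delta)$, so the score changes by $O(N\delta)$.

A subtree affects the score only through its root, its number of leaves, its smallest gain, and its values of $\alpha$ and $\beta$ with time measured from its root. The last two are multiples of $\delta$ of size $O(NL)$. Tabulate the best smallest gain for each choice of the other four data. This table has polynomial size. It can be filled in order of the number of leaves, by trying all pairs of entries for the two children. Finally, maximize (3) over the entries and over $i$, and take the positive part. Choosing $\delta$ of order $\varepsilon/N$ proves (d). ∎

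## V. DEFENDER-WIN SCENARIO

We next consider speeds at which the defenders can win from some states. In the following two cases, branching does not help the attacker.

**Theorem 4 (Line and Convex Targets).** *The Value is $V=\max\{0,V_0\}$ in each of the following cases.*

*(a) The target is the translating line, (A1) holds, $\rho\le1$, and $N\ge1$.*

*(b) The target bounds a convex body and translates with a known velocity $w(t)$ satisfying $v_A+\|w(t)\|\le1$. The attacker starts outside the body, and $N\ge2$.*

*Proof.* By Theorem 1, it suffices to exclude fans with $r\ge2$ and positive score.

(a) Let $\pi(\xi)$ be the value of $\hat x_A+\eta\hat y_A$ at the end of $\xi$. By (2), $\pi$ is 1-Lipschitz for $d$. On a play it equals the contact coordinate. Every gain is therefore nonpositive.

(b) In the target frame the attacker has speed at most one. So does its nearest point on the body, since projection onto a convex set is nonexpansive. Lifting the coordinate of this point continuously gives a real function $\pi$ on histories that is 1-Lipschitz for $d$.

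In a fan, $p_j=\pi(\xi_j)+k_jL$ for integers $k_j$. Positive gains force $k_{j+1}>k_j$. Also $\alpha\le\pi(\xi_0)+k_1L$ and $\beta\ge\pi(\xi_0)+k_rL$. A positive score would thus give
$$s_{i+r}-s_i>\beta-\alpha\ge(r-1)L.$$
But $s_{i+r}-s_i\le\lceil r/N\rceil L\le(r-1)L$ when $r,N\ge2$. ∎

Assumption (A2) implies $\rho\le v_A+|w_x|<1$. The miss-distance game of [8, Theorem 2] is therefore a special case of (a), with $N=1$. We do not treat the second payoff that [8] uses inside the defender-win region.

## VI. GAME OF KIND

The defender-win region is $\{V=0\}$, where strategy (5) guarantees $J=0$. For the translating line, $\rho\le1$ holds exactly when $v_A$ is at most the distance from $(1,0)$ to $[-w,w]$. This distance is
$$v^*=\begin{cases}|\sin\phi_T|,&\text{if }|\cos\phi_T|\le v_T,\\ \sqrt{1-2v_T|\cos\phi_T|+v_T^2},&\text{otherwise.}\end{cases}$$
When $v_A>v^*$, Theorem 3 shows that $W_N$ is the smallest interception range, measured along the target, with which $N$ defenders stop a distant attacker.

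**Theorem 5 (Three Regimes).** *Consider the translating line under (A1). All constants below depend only on $v_A$ and $w$.*

*(a) If $v_A\le v^*$, the attacker wins exactly when $\hat{\mathbf x}_A$ lies in one of the open discs with center $[p,0]^\top+t_pw$ and radius $v_At_p$, where $p\in[0,L]$ and $t_p=\min_i|p-s_i|$. If $v_A>v^*$, it wins from every state, for every $N$.*

*(b) If $v_A>v^*$ and $u\le1$, there are constants $1<\gamma_1\le\gamma_2$ and $C_1,C_2>0$ such that*
$$C_2LN^{-\gamma_2}\le W_N\le C_1LN^{-\gamma_1}\quad\text{for all }N.$$

*(c) If $u>1$, there is a constant $n_0\ge0$ such that, for all sufficiently large $N$,*
$$W_N=\frac{(1-1/u)L}{2(N-n_0)}.$$
*If also $\rho=u$, this holds for every $N$ with $n_0=0$.*

*Proof.* Part (a) follows from Theorems 3 and 4, since $\tau(z)<t$ is equivalent to $\|z+tw\|<v_At$.

The function $Z$ is homogeneous, and it is uniformly continuous on bounded subsets of its domain. By (12), there is thus a constant $\kappa_1>1$ with
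$$M(\mu,\nu)\ge\min\{\kappa_1(\mu\vee\nu),\bar\mu\}.$$
A label at depth $k$ in the infinite binary tree is therefore at least $\min\{\kappa_1^k,\bar\mu\}$.

If $u>1$, only finitely many labels are smaller than $\bar\mu$. Hence $S_N=\bar\mu(N-n_0)$ for large $N$, where $n_0=\sum_j(1-\mu_j/\bar\mu)$. If $\rho=u$, then $\mu_1=\bar\mu$, and all labels equal $\bar\mu$. This proves (c).

If $u\le1$, then $E/m$ tends to its negative limit uniformly as $(\mu\vee\nu)/m\to0$. So $M(\mu,\nu)\le\kappa_2(\mu\vee\nu)$ for some $\kappa_2\ge\kappa_1$. Put $k=\lfloor\log_2j\rfloor$. Fewer than $j$ positions have depth less than $k$, and at least $j$ have depth at most $k$. Thus $\kappa_1^k\le\mu_j\le\kappa_2^{k+1}$. Summing over $j\le N$ proves (b), with $\gamma_i=1+\log_2\kappa_i$. ∎

## VII. NUMERICAL EXAMPLES

We take $L=1$ and begin with the parameters of [8]: $v_A=0.7$, $v_T=0.2$ and $\phi_T=2\pi/3$. For $s_1=0.4$ and $\hat{\mathbf x}_A=[0.75,0.25]^\top$, the maximum in (7) is at $p=1$. This gives $V\approx0.203$, in agreement with the value $0.2$ reported there. For this target motion, (A2) requires $v_A<0.9$, while the sharp threshold is $v^*\approx0.917$.

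Next take $v_A=5/4$, $v_T=1$ and $\phi_T=\pi/2$. Then $u=3/4$, so the attacker is slower than a defender when it moves along the line. However, $\rho=5/4$. From the point $(1/2,2/5)$ it can reach either endpoint in time $2/5$. A single defender is at least $1/2$ away from one endpoint, and so concedes $W_1=1/10$. Solving (11) gives the following rounded values.

| $N$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\mu_N$ | 5 | 21.8 | 21.8 | 92.8 |
| $W_N$ | 0.1 | 0.0187 | 0.0103 | 0.00354 |

Against two defenders, an optimal flight tree has forks near $(0.481,0.385)$ and $(0.859,0.083)$. Its leaves are at $p=0$, $p\approx0.786$ and $p=1$.

## VIII. CONCLUSIONS

We have determined the Value of the miss-distance game for any number of identical defenders on a simple rectifiable curve in known rigid motion. For a translating line and an attacker faster than the target, this gives the sharp interception threshold, the one-defender Value at every state, and the exact Value for any team against a distant attacker. When $N\ge2$, $\rho>1$ and the attacker starts nearby, we have the exact formula (6) and a polynomial-time approximation, but no closed form. Defenders with unequal speeds, multiple attackers, and targets that maneuver in response to the attacker are not covered.
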